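# Turing Kernel Lower Bounds for Tree-Like Weighted Set Cover and Treewidth from the Hardness of Formula Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Niedermeier solved Tree-like Weighted Set Cover in time exponential only in the maximum subset size $k$, and they doubted that kernelization has anything to offer for this parameter. We give a conditional confirmation for Turing kernels, that is, for polynomial-time algorithms that may adaptively ask an oracle in EXP any number of short questions. Under a weak form of the Formula-SAT Hypothesis, questions of length $2^{\Omega(k)}$ are necessary, even if all weights are 1 or 2. This is optimal up to the constant in the exponent. Polynomial length is excluded under a weaker assumption: for no $\delta>0$ can satisfiability of $N$-variable formulas of size $2^{N^\delta}$ be decided in $O(2^{N-N^\delta})$ time. Under the same assumptions, both bounds hold for Multicut in Trees. They also hold, with treewidth as the parameter, for Vertex Cover, Dominating Set, Feedback Vertex Set, and every finite-template constraint satisfaction problem outside P. To our knowledge, these are the first superpolynomial Turing kernel lower bounds for natural problems with single-exponential algorithms that do not rest on a conjecture about kernelization itself.

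*Keywords:* NP-hard problems, (Weighted) Set Cover, Multicut in Trees, treewidth, Turing kernelization, formula satisfiability.

## 1 Introduction

Kernelization asks how far polynomial time can go in reducing a hard instance to small ones. An ordinary kernel produces one equivalent instance whose size is bounded in terms of the parameter. A *Turing kernel* may produce many such instances, each depending on the answers to the earlier ones. This models the common strategy of solving a large instance piece by piece. Several problems that are unlikely to have polynomial kernels do have polynomial Turing kernels [5,22]. How to rule out the latter is a main open problem of the field [15,19].

Our starting point is Tree-like Weighted Set Cover (TWSC), introduced by Guo and Niedermeier [18]. In this variant of Weighted Set Cover, the subsets are the nodes of a tree, and the subsets containing any one element form a subtree. They showed that the unweighted case is easy, and they solved the weighted case in $O(3^k\cdot mn)$ time for $m$ subsets of size at most $k$ over $n$ elements. The algorithm also solves Multicut in Trees. Its bottleneck is a min-sum subset convolution, for which faster methods are now known [6,24]. In their conclusion, Guo and Niedermeier expressed doubt that it is worthwhile to look for a kernel with respect to $k$. Yet an instance of TWSC has small separators everywhere, so cutting it into pieces looks promising. Can the problem be solved by handling pieces much smaller than a dynamic programming table? The same question arises for the graph problems on tree decompositions that motivated their work.

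For ordinary kernels, the composition method [8,16,14] gives a negative answer unless NP $\subseteq$ coNP/poly; see [31] for a recent weakening of this assumption. It applies to TWSC because TWSC contains Set Cover parameterized by the number of elements [18,12]. The method extends to adaptive queries of small *total* length [11], but not to Turing kernels.

Three kinds of evidence against Turing kernels are known. First, Hermelin et al. [19] introduced hardness classes such as WK[1] and MK[2] and conjectured that their complete problems have no polynomial Turing kernels. Later lower bounds, for example [13,30], transfer this conjecture by reductions. Second, diagonalization gives unconditional bounds for artificial problems [28]. Third, a problem that needs doubly exponential time, as Edge Clique Cover does under the Exponential Time Hypothesis [10], cannot have a polynomial Turing kernel. This last argument is unavailable for TWSC, which has a single-exponential algorithm.

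We derive lower bounds from the hardness of satisfiability for Boolean formulas. The Formula-SAT Hypothesis says that exhaustive search is essentially optimal for this problem. Assumptions of this kind have been used to explain why few logarithmic factors can be shaved from string algorithms [2,1,23]. We need only weak forms, stated as Hypotheses A and B in Section 2. Our results, for oracles in EXP, are as follows.

- Under Hypothesis A, a Turing kernel for TWSC running in $O(|I|^c)$ time needs queries of length $2^{\Omega(k/c)}$. For all large $c$, a trivial kernel achieves $2^{O(k/c)}$.
- Under the weaker Hypothesis B, TWSC has no polynomial Turing kernel.
- Both bounds carry over to Multicut in Trees and to basic problems parameterized by treewidth. For constraint satisfaction we obtain a dichotomy.

The idea is to run a Turing kernel on far more instances than there are possible queries. If the answers are stored, the oracle becomes free on average. This is table lookup in the spirit of the Four Russians method [3]. Exhaustive search for a satisfying assignment supplies the many instances, and the tree structure lets an instance with small $k$ express a very large formula.

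Our hypotheses concern lower-order savings in running time, and they are not known to follow from the Strong Exponential Time Hypothesis (SETH) [21]. Section 3.3 shows that a hypothesis about such savings is unavoidable for algorithms that use the kernel as a black box. Our bounds do not settle the conjecture on WK[1].

## 2 Preliminaries and Basic Facts

Logarithms are to base two, and $|I|$ is the bit length of an instance $I$. Satisfiability algorithms run on a word RAM and may use exponential space.

### 2.1 Tree-Like Weighted Set Cover and Turing Kernels

We use the decision version of the problem.

Tree-like Weighted Set Cover (TWSC):
**Input:** A base set $S$, a collection $C$ of subsets of $S$ with positive integer weights, an integer $W$, and a tree on $C$ in which the subsets containing any one element induce a subtree.
**Question:** Can $S$ be covered by members of $C$ of total weight at most $W$?

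The tree is the *subset tree*. The parameter $k$ is the maximum size of a member of $C$.

**Definition 1 (Turing kernel)** *Let $c\ge1$ be an integer and let $q$ be a nondecreasing function. A* Turing kernel *of* degree $c$ *and* size $q$ *for a parameterized problem $\Pi$ is a deterministic oracle Turing machine that decides each instance $I$ with parameter $k$ in $O(|I|^c)$ time, asking only queries of at most $q(k)$ bits. Its oracle is a fixed language $Q$ that is decidable in $O(2^{|y|^d})$ time on input $y$, for some constant $d\ge1$.*

The usual definition takes $Q=\Pi$. Since all problems considered here are in NP, Definition 1 includes it. The following upper bound is folklore.

**Proposition 1** *If $\Pi$ can be solved in $O(\alpha^k|I|^{c_0})$ time for an integer $\alpha\ge2$, then for every $c\ge2c_0$ it has a Turing kernel of degree $c$ and size $\alpha^{2k/c}$ with oracle $\Pi$.*

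**PROOF.** If $\alpha^k\le|I|^{c/2}$, solve the instance directly. Otherwise $|I|<\alpha^{2k/c}$, and we hand $I$ to the oracle. □

By [18], this applies to TWSC and Multicut in Trees with $\alpha=3$.

### 2.2 Hardness of Formula Satisfiability

A *formula* is a rooted binary tree whose inner nodes are labeled $\wedge$ or $\vee$ and whose leaves are labeled by literals or constants. Its *size* is the number of leaves. Exhaustive search decides satisfiability for $N$ variables and size $s$ in $O(2^Ns)$ time. As far as we know, superpolynomial savings have been obtained only for sizes below $N^3$; see [25].

**Hypothesis A.** *There are positive integers $a,b$ such that satisfiability of formulas with $N$ variables and size at most $N^a$ cannot be decided in $O(2^N/N^b)$ time.*

**Hypothesis B.** *There is no $\delta>0$ such that satisfiability of formulas with $N$ variables and size at most $2^{N^\delta}$ can be decided in $O(2^{N-N^\delta})$ time.*

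The Formula-SAT Hypothesis [1,23] excludes time $O(2^N/N^\varepsilon)$ already for size $N^{3+\Omega(1)}$. It implies Hypothesis A, which implies Hypothesis B. A circuit of fan-in two and depth $D$ over $\wedge,\vee,\neg$ unfolds into a formula of size at most $2^D$. Hence, a failure of Hypothesis B would save a factor $2^{N^\delta}$ in the search over the inputs of *any* such circuit of depth $N^\delta$.

Our lower bounds use only the following property of a problem.

**Definition 2 (Formula-hard problem)** *A parameterized problem is* formula-hard *if there are a constant $e\ge2$ and an algorithm with the following behavior. Given a formula $\varphi$ with $\ell$ variables and size at most $s$, where $1\le\ell\le s$, it computes in $O(s^e)$ time an instance of length $O(s^e)$ with parameter at most $e(\ell+\log s)$. This instance is a yes-instance iff $\varphi$ is satisfiable.*

### 2.3 Two Encodings of a Formula

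Let $\varphi$ have variables $x_1,\dots,x_\ell$ and size at most $s$. We first eliminate constants. If $\varphi$ itself becomes constant, our reductions output a fixed yes- or no-instance. Otherwise, let $F$ be the tree of $\varphi$. It has fewer than $2s$ nodes.

Following Tseitin [26], introduce a variable $g_t$ for every node $t$ of $F$. The *gate clauses* of $t$ are

- $(\neg g_t\vee\lambda)$, if $t$ is a leaf labeled by the literal $\lambda$;
- $(\neg g_t\vee g_u\vee g_v)$, if $t$ is an $\vee$-node with children $u,v$;
- $(\neg g_t\vee g_u)$ and $(\neg g_t\vee g_v)$, if $t$ is an $\wedge$-node with children $u,v$.

Let $\Phi$ consist of all gate clauses and the clause $(g_r)$ for the root $r$.

We obtain $\Phi'$ from $\Phi$ by giving every node $t$ its own copies $x_1^t,\dots,x_\ell^t$ of the input variables. The gate clause of a leaf uses the copies of that leaf. For every node $t$ with parent $p$ and every $i$, we add the *copy clauses* $(\neg x_i^t\vee x_i^p)$ and $(x_i^t\vee\neg x_i^p)$.

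Node $t$ *owns* the variables $g_t,x_1^t,\dots,x_\ell^t$, its gate clauses, and the copy clauses linking it to its parent. The root also owns $(g_r)$. Every clause owned by $t$ contains a variable owned by $t$.

**Lemma 2** *Either all of $\varphi,\Phi,\Phi'$ are satisfiable or none is. In $\Phi'$, the owners of the variables of any clause induce a subtree of $F$, and at most $6\ell+3$ clauses contain a variable owned by a given node.*

**PROOF.** Given a satisfying assignment of $\varphi$, set every copy of $x_i$ to the value of $x_i$ and every $g_t$ to the value of the subformula at $t$. This satisfies $\Phi$ and $\Phi'$. Conversely, the copy clauses force all copies of $x_i$ to agree. By induction from the leaves, the gate clauses allow $g_t=1$ only if the subformula at $t$ is true. Since $g_r=1$, the formula $\varphi$ is true.

The variables of a clause owned by $t$ belong to $t$ and to neighbors of $t$, so their owners induce a subtree. Variables owned by $t$ occur in $2\ell$ copy clauses for each of at most three neighbors, in at most two gate clauses of $t$, and in the one clause containing the positive literal $g_t$. □

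## 3 Lower Bound for Tree-Like Weighted Set Cover

We first show that TWSC is formula-hard. Then we turn a Turing kernel for any formula-hard problem into a satisfiability algorithm. Finally, we examine how much this type of argument can yield.

### 3.1 Expressing Formulas by Subset Trees

TWSC with equal weights is solvable in polynomial time [18]. Two different weights already suffice for hardness.

**Lemma 3** TWSC *is formula-hard, even if all weights are 1 or 2.*

**PROOF.** The base set consists of the variables and the clauses of $\Phi'$. There are three kinds of subsets.

- For each literal $\lambda$ of a variable $v$, the subset $P_\lambda$ consists of $v$ and all clauses containing $\lambda$. Its weight is 1.
- For each variable $v$, let $R_v:=P_v\cup P_{\neg v}$. Its weight is 2.
- For each node $t$ of $F$, the subset $Z_t$ consists of all clauses containing a variable owned by $t$. Its weight is 2.

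Join the subsets $Z_t$ as in $F$. Attach $R_v$ to $Z_t$, where $t$ owns $v$, and attach $P_v$ and $P_{\neg v}$ to $R_v$. Let $W$ be the number of variables of $\Phi'$.

This is a subset tree. A variable $v$ occurs exactly on the path $P_v,R_v,P_{\neg v}$. For a clause, the subsets $Z_t$ containing it induce a subtree by Lemma 2. Every $R_v$ containing the clause is adjacent to one of these $Z_t$, and every $P_\lambda$ containing it is adjacent to one of these $R_v$.

If $t$ owns $v$, then $R_v\subseteq Z_t\cup\{v\}$. Therefore $k\le6\ell+4$. The construction takes polynomial time.

A cover contains one of $P_v,P_{\neg v},R_v$ for every variable $v$. If its weight is at most $W$, it contains exactly one of $P_v,P_{\neg v}$ for every $v$, and nothing else. Such a selection describes an assignment, and it covers all clauses iff this assignment satisfies $\Phi'$. □

### 3.2 From Turing Kernels to Satisfiability Algorithms

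The following statement is unconditional.

**Theorem 4** *Let $\Pi$ be formula-hard with constant $e$. Suppose that $\Pi$ has a Turing kernel of degree $c$ and size $q$ whose oracle is decidable in time $\tau(|y|)$, with $\tau\ge1$ nondecreasing. Then, for $1\le\ell\le N\le s$, satisfiability of a formula with $N$ variables and size at most $s$ can be decided in time*

$$O\big(2^{N-\ell}\,s^{ec}+2^B\tau(B)\big),\qquad\text{where } B:=q\big(e(\ell+\log s)\big).\tag{1}$$

**PROOF.** We maintain a dictionary of oracle queries and their answers. It is stored as a binary trie and is initially empty. For each assignment to the first $N-\ell$ variables, we do the following.

1. Substitute the assignment into the formula. This leaves a formula with $\ell$ variables and size at most $s$.
2. Transform it into an instance of $\Pi$ according to Definition 2.
3. Simulate the Turing kernel on this instance. When it asks a query $y$, look up $y$ in the dictionary. If $y$ is missing, run the decision algorithm for the oracle and store the result.

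The dictionary is kept from one assignment to the next. We accept iff some simulation accepts. All queries are answered correctly, so this decides satisfiability.

Consider one assignment, and ignore the runs of the decision algorithm for the oracle. Steps 1 and 2 take $O(s^e)$ time, and the kernel takes $O(s^{ec})$ time. A dictionary operation takes time linear in the length of the query, which the kernel has already spent on writing it. Summing over all assignments gives the first term of (1).

Every instance has parameter at most $e(\ell+\log s)$, so every query has at most $B$ bits. There are fewer than $2^{B+1}$ such strings, and each is decided at most once during the entire computation. This gives the second term. □

Our main result follows by choosing $\ell$ large enough to pay for the kernel and small enough to keep the dictionary cheap.

**Theorem 5** *Let $\Pi$ be a formula-hard problem, for example* TWSC *with weights 1 and 2.*

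1. *Assume Hypothesis A. For every $d\ge1$ there is a $\gamma>0$ such that, for every $c$, the problem $\Pi$ has no Turing kernel of degree $c$ and size $O(2^{\gamma k/c})$ with an oracle decidable in $O(2^{|y|^d})$ time. In particular, $\Pi$ has no Turing kernel of size $2^{o(k)}$.*
2. *Assume Hypothesis B. Then $\Pi$ has no Turing kernel of polynomial size.*

**PROOF.** For the first claim, take $a,b$ from Hypothesis A and define

$$\beta:=e(ae+a+b+1),\qquad \gamma:=\frac1{2d\beta}.$$

Suppose that a kernel as described exists. For sufficiently large $N$, apply Theorem 4 with

$$s:=N^a,\qquad \ell:=\lceil(aec+b)\log N\rceil.$$

The first term of (1) is at most $2^N/N^b$. Moreover,

$$e(\ell+\log s)\le e(aec+b+1+a)\log N\le\beta c\log N.$$

Thus $B=O(N^{\beta\gamma})=O(N^{1/(2d)})$, and the second term is $2^{O(\sqrt N)}$. The total time is $O(2^N/N^b)$, contrary to Hypothesis A.

For the second claim, suppose that there is a kernel of degree $c$ and size $O(k^p)$, $p\ge1$, with an oracle decidable in $O(2^{|y|^d})$ time. For sufficiently large $N$, choose

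$$\delta:=\frac1{2dp},\qquad s:=\big\lfloor2^{N^\delta}\big\rfloor,\qquad \ell:=\big\lceil(ec+1)N^\delta\big\rceil.$$

The first term of (1) is at most $2^{N-N^\delta}$. Since $\ell+\log s=O(N^\delta)$, we again have $B=O(N^{1/(2d)})$, and the second term is $2^{O(\sqrt N)}$. This contradicts Hypothesis B. □

Consider Turing kernels for TWSC in the usual sense, with TWSC as the oracle. Under Hypothesis A, Proposition 1 and Theorem 5 show that the best size for degree $c$ is $2^{\Theta(k/c)}$, for all sufficiently large $c$.

A small Turing kernel would also prove a circuit lower bound. We use the following theorem of Williams [27]. There is a constant $b$ such that, if for every $a$ satisfiability of NC$^1$ circuits with $N$ inputs and size $N^a$ can be decided in $O(2^N/N^b)$ time, then NEXP is not contained in nonuniform NC$^1$.

**Corollary 6** *If a formula-hard problem has a Turing kernel of size $2^{o(k)}$, then* NEXP *is not contained in nonuniform* NC$^1$.

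**PROOF.** NC$^1$ circuits unfold into formulas of polynomial size. The first part of the proof of Theorem 5 gives an $O(2^N/N^b)$-time algorithm for every choice of $a$ and $b$. □

Two restrictions in Definition 1 can be dropped if the hypotheses are strengthened accordingly. A bounded-error randomized kernel yields randomized satisfiability algorithms, by taking the majority of $O(N)$ runs in Step 3. An arbitrary, even undecidable, oracle yields algorithms with $2^{O(\sqrt N)}$ bits of advice depending only on $N$, namely the complete dictionary.

### 3.3 What a Black-Box Argument Can Achieve

For a kernel of size $k^p$ with an oracle decidable in time $2^{|y|}$, take $\ell$ to be a small constant times $N^{1/p}$ in Theorem 4. This saves a factor $2^{\Omega(N^{1/p})}$ on formulas of polynomial size. Refuting SETH would require a factor $2^{\Omega(N)}$. We show that black-box use of such a kernel cannot save more than $2^{O(N^{1/p})}$. The proof uses the simulation technique known from meta-reductions in cryptography.

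Fix an integer $p\ge2$. Fix also $c\ge p$ such that TWSC is solvable in $O(3^k|I|^c)$ time. A *box* is a pair $(K,Q)$, where $Q$ is a language and $K$ maps each TWSC instance $I$ to a string $y$ of $k^p$ bits and a bit $z$. We require that the answer to $I$ equals $z\oplus Q(y)$. This is the input-output behavior of a Turing kernel with a single query.

A *black-box algorithm* is a randomized algorithm with access to $K$ and $Q$. It is charged $|I|^c$ for evaluating $K(I)$, $2^{|y|}$ for evaluating $Q(y)$, and 1 for any other step.

**Proposition 7** *Suppose that, for every box, a black-box algorithm decides a problem with error at most $1/4$ and total charge at most a given bound $T$. Then an ordinary randomized algorithm decides the problem with error at most $1/3$ in time $T\cdot2^{O((\log T)^{1/p})}$.*

**PROOF.** Choose a random box. All bits $Q(y)$ and all strings $y(I)$ are uniform and independent, and $z(I)$ is determined by the requirement above. We simulate this box, sampling values when they are first needed and storing them. We stop if the charge would exceed $T$.

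Call an instance *small* if $k^p\le2\log T+4$, and *large* otherwise. For a small instance, we compute its answer in $O(3^k|I|^c)$ time and simulate $K$ exactly. For a new large instance, we return a uniformly random pair $(y,z)$.

The algorithm cannot afford to evaluate $Q$ on the string of a large instance, and this string is longer than those of all small instances. Unless two large instances receive the same string, each bit $z$ is therefore masked by its own unseen random bit, and the simulation is exact. The probability of such a collision is at most

$$\frac{T^2}{2}\cdot2^{-2\log T-4}=\frac1{32}.$$

The error is at most $1/4+1/32<1/3$. Each call to $K$ is slowed down by a factor $O(3^{(2\log T+4)^{1/p}})$. □

In particular, a black-box algorithm with charge $2^{(1-\varepsilon)N}$ gives an ordinary algorithm with running time $2^{(1-\varepsilon)N+o(N)}$. A black-box proof that SETH excludes polynomial Turing kernels would thus refute randomized SETH by itself. Proposition 7 says nothing about nondeterministic arguments or about arguments that inspect the code of the kernel.

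## 4 Application to Multicut in Trees and Tree Decompositions

By Theorem 5, it suffices to prove formula-hardness. We use the textbook reduction from satisfiability to Vertex Cover [17]. For a CNF formula $\Psi$, the graph $G(\Psi)$ has two adjacent literal vertices for every variable. For every clause with $j$ literals, it has a clique of $j$ vertices, each joined to the corresponding literal vertex. Let $W(\Psi)$ be the number of variables plus the sum of $j-1$ over all clauses. Then $\Psi$ is satisfiable iff $G(\Psi)$ has a vertex cover of size at most $W(\Psi)$.

Multicut in Trees:
**Input:** A tree with positive integer edge weights, a collection of pairs of nodes, and an integer $W$.
**Question:** Can all pairs be separated by deleting edges of total weight at most $W$?

As in [18], the parameter $k$ is the maximum number of paths between the pairs that pass through one node or edge.

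**Lemma 8** Multicut in Trees *is formula-hard.*

**PROOF.** Let $W:=W(\Phi')$. Start with the tree $F$ and give its edges weight $W+1$. Each vertex of $G(\Phi')$ belongs to a variable or a clause, and so it has an owner in $F$. Attach it to its owner as a new leaf, using an edge of weight 1. The pairs are the edges of $G(\Phi')$.

A multicut of weight at most $W$ deletes only the new edges. It separates a pair iff it deletes the edge at one of the two leaves. Such multicuts are therefore exactly the vertex covers of $G(\Phi')$ of size at most $W$.

The two leaves of a pair have equal or adjacent owners. Hence, a path visits a node $t$ of $F$ only if $t$ owns one of its endpoints. The corresponding edge of $G(\Phi')$ belongs either to one of the $\ell+1$ variables of $t$ or to a clause containing such a variable. Each clause contributes at most six edges, and each tree edge is incident with a node of $F$. By Lemma 2,

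$$k\le\ell+1+6(6\ell+3)=37\ell+19.\qquad\square$$

Next we turn to graph problems. For each structural parameter, the corresponding decomposition or deletion set is part of the input.

**Lemma 9** *Unweighted* Vertex Cover, Dominating Set, *and* Feedback Vertex Set *are formula-hard for each of the following parameters: treewidth, pathwidth, treedepth, and the size of a vertex set whose deletion leaves treewidth at most 13.*

**PROOF.** For Vertex Cover, use $G:=G(\Phi)$ with budget $W(\Phi)$. Let $X$ be the set of the $2\ell$ literal vertices of $x_1,\dots,x_\ell$. For a node $t$ of $F$, let $V_t$ consist of the two literal vertices of $g_t$ and the vertices of the clauses of $\Phi$ at $t$. Then $|V_t|\le7$, where the seventh vertex accounts for the root clause.

Every edge of $G-X$ lies inside one set $V_t$ or joins the sets of two adjacent nodes. Taking $V_t$ together with the set of its parent as the bag at $t$ gives a tree decomposition of $G-X$ of width at most 13.

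To build an elimination tree for $G$, place the vertices of $X$ on a path at the top. Choose a node $t$ whose removal splits $F$ into components of at most half the size, place $V_t$ next, and recurse on the components. The recursion has at most $\log s+2$ levels. The depth is thus at most $2\ell+7\log s+14$. The root-to-leaf paths, in depth-first order, are the bags of a path decomposition. All four parameters are therefore $O(\ell+\log s)$.

For the other two problems, add for every edge $uv$ of $G$ a new vertex adjacent to $u$ and $v$. This increases the depth by at most one and preserves the width bound 13 after deleting $X$.

A vertex cover of $G$ dominates the new graph, because $G$ has no isolated vertices. It is also a feedback vertex set, because its deletion leaves no edge of $G$ and leaves every new vertex with degree at most one. Conversely, a dominating set or a feedback vertex set meets every new triangle. Replacing each new vertex in it by a neighbor gives a vertex cover of $G$. The three optima are therefore equal. □

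Finally, let $\mathbb A$ be a finite relational structure with finitely many relations, and let CSP($\mathbb A$) be its constraint satisfaction problem. The parameter is the width of a given tree decomposition of the variables in which every constraint lies inside a bag.

We use the dichotomy theorem of Bulatov and Zhuk [9,29] in the formulation of [4]: either CSP($\mathbb A$) is in P, or every finite structure is homomorphically equivalent to a primitive positive power of $\mathbb A$. In the second case, there is a constant $D$ and a reduction of the following form from CNF formulas with at most three literals per clause. Each Boolean variable is replaced by $D$ variables. Each clause is replaced by a fixed conjunction of constraints and equalities, involving the replacements of its variables and a bounded number of private variables.

**Lemma 10** *Either* CSP($\mathbb A$) *is in* P*, or it is formula-hard.*

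**PROOF.** Give each node $t$ of $F$ the bag consisting of $x_1,\dots,x_\ell$, the variable $g_t$, and the variables $g_u$ of the children $u$ of $t$. This is a tree decomposition of $\Phi$ with bags of size at most $\ell+3$.

If CSP($\mathbb A$) is not in P, apply the above reduction to $\Phi$. In every bag, replace each variable by its $D$ new variables. For each clause, attach a constant-size bag with all variables of its gadget to a bag that contained the clause. Then eliminate equalities by identifying variables. Two equated variables share a bag, so each identification preserves the tree decomposition. The resulting width is $O(\ell)$. □

Combining these lemmas with Theorem 5 gives the following.

**Theorem 11** *Let $\Pi$ be* Multicut in Trees, *one of the parameterized problems of Lemma 9, or a problem* CSP($\mathbb A$) *outside* P *parameterized by treewidth. Under Hypothesis A, $\Pi$ has no Turing kernel of size $2^{o(k)}$. Under Hypothesis B, it has no Turing kernel of polynomial size.*

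All these problems can be solved in $2^{O(k)}|I|^{O(1)}$ time by dynamic programming; for Feedback Vertex Set see [7]. By Proposition 1, the exponential bound is therefore tight up to the constant in the exponent.

## 5 Conclusion

Guo and Niedermeier suspected that the maximum subset size is not a useful parameter for kernelization. Under Hypothesis A, this holds even for adaptive preprocessing with any number of oracle calls. The pieces must be as large as a dynamic programming table, up to the constant in the exponent. The same holds for the problems on tree decompositions in Theorem 11. Exactness matters here, since Vertex Cover parameterized by treewidth has $(1+\varepsilon)$-approximate Turing kernels of polynomial size [20].

Two questions remain. First, we do not know whether the complete problems for WK[1] and MK[2] are formula-hard, so the conjectures of [19] are still open. Second, it would be interesting to replace formulas by arbitrary circuits of polynomial size in Hypothesis A. Our reductions rely on the tree structure of formulas to keep the parameter small.
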